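\documentclass[11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lin}{\mathcal{L}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title[Differentiability thresholds for the planar $p$-Laplacian]{Sharp Differentiability Thresholds for the Control-to-State Map of the Planar $p$-Laplacian at Positive Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the map that sends a source $f$ to the solution of $-\Delta_pu=f$, $p>2$, with zero boundary values on a smooth bounded planar domain. Arndt and Rautenberg remarked that their Newton differentiability theorem covers this operator when $p<3$. Near $f=0$ the conclusion fails for every $p>2$. On the set of strictly positive continuous sources we find the exact range of Sobolev state spaces in which it holds. The map is continuously Fr\'echet differentiable into $W_0^{1,r}$ if $r<(p-1)/(p-2)$. For all other $r$, and on every such domain, it is not locally Lipschitz and has no Newton derivative. Hence $H_0^1$ is a valid state space exactly for $p<3$, and $W_0^{1,p}$ exactly for $p<(3+\sqrt5)/2$. The main tool is a proof that every entire solution of $\Delta_pU=1$ in the plane, $p>2$, with growth $O(|x|^{p/(p-1)})$ is convex.
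\end{abstract}

\maketitle

\section{Introduction}

Granular material poured onto a table barely moves where the pile is flat and slides quickly where it is steep. A stationary description of this behavior is the degenerate equation
\begin{equation}\label{eq:state}
-\Delta_pu:=-\dv(|\nabla u|^{p-2}\nabla u)=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega .
\end{equation}
Here $u=u(f)$ is the height of the pile and $f$ is the deposition rate. The slope constraint of sandpile models appears in the limit $p\to\infty$; see \cite{AEW}. Throughout, $p>2$ and $\Omega\subset\R^2$ is a bounded domain with smooth boundary. Steering the pile towards a profile $u^d\in L^2(\Omega)$ leads to objectives containing the term
\begin{equation}\label{eq:j}
j(f):=\frac12\int_\Omega|u(f)-u^d|^2\,\mathrm dx ,
\end{equation}
and thus to the question of whether $f\mapsto u(f)$ is differentiable.

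Arndt and Rautenberg \cite[Theorem 1]{AR} proved Newton differentiability of the solution map for a class of strongly monotone equations, and applied it to a regularized sandpile model with state space $H_0^1(\Omega)$. In their conclusion they state that the $p$-Laplacian with $2\le p<3$ is also covered. For $p>2$ this needs a qualification. The linearization of $\Delta_p$ vanishes at $u=0$, and we show that there is no Newton derivative on any neighborhood of $f=0$. We therefore ask how far their conclusion extends on the set
\[
\F:=\{f\in C(\overline\Omega):\ \min f>0\},
\]
which is open in $C(\overline\Omega)$. The equation is still degenerate there, because every state has critical points.

Differentiability across critical points is known when the equation reduces to an ordinary one: see \cite{BR} for one dimension and \cite{Gen} for radial functions, where for $p>2$ the state space is $W^{1,1}$. The results of \cite{CF,HHM} in several variables concern nondegenerate operators or states without critical points. It is pointed out in \cite{HHM} that the degenerate case would typically need a condition such as the Muckenhoupt property of $|\nabla u|^{p-2}$. For right-hand sides that are positive Lipschitz functions of $u$, Damascelli and Sciunzi \cite{DS} proved that $|\nabla u|^{-(p-1)\eta}$ is integrable for $\eta<1$; see also \cite{BL}. Together with the energy estimate, such a bound controls solutions of the linearized equation in $W^{1,r}$ for $r<2(p-1)/(2p-3)$. This exponent is less than $2$, so the energy method does not reach $H_0^1$ for any $p>2$.

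We prove that, for every $\Omega$ and $p$ as above and $1\le r<\infty$,
\begin{equation}\label{eq:main}
\F\ni f\mapsto u(f)\in W_0^{1,r}(\Omega)\ \text{ is Newton differentiable}\quad\Longleftrightarrow\quad r<r_p:=\frac{p-1}{p-2}.
\end{equation}
Below the threshold the map is of class $C^1$. At and above it the map is not even locally Lipschitz. For positive continuous sources and the state space $H_0^1(\Omega)$, the range $p<3$ named in \cite{AR} is thus correct and cannot be enlarged. For the energy space $W_0^{1,p}(\Omega)$ the correct range is $p<(3+\sqrt5)/2$.

Section \ref{sec:theory} treats the entire solutions that arise by blowing up a state at a critical point. Theorem \ref{thm:convex} shows that they are convex, and we deduce H\"older estimates for their linearizations. In Section \ref{sec:appl} we transfer these facts to \eqref{eq:state}, show that $|\nabla u(f)|^{p-2}$ is a Muckenhoupt weight for every $f\in\F$, and obtain differentiability in Theorem \ref{thm:C1}. Section \ref{sec:lower} contains the matching counterexamples, stated in Theorem \ref{thm:lower}. We close with open questions.

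\section{Preliminaries and theoretical results}\label{sec:theory}

We write
\[
q:=p-1,\qquad \beta:=\frac1{p-1},\qquad \theta:=1-\beta=\frac1{r_p},\qquad p':=1+\beta .
\]
Let $A(\xi):=|\xi|^{p-2}\xi$ and $a(\xi):=A'(\xi)$. The symmetric matrix $a(\xi)$ has the eigenvalue $q|\xi|^{p-2}$ along $\xi$ and $|\xi|^{p-2}$ across $\xi$. The linearized operator is
\[
L_uw:=-\dv(a(\nabla u)\nabla w).
\]
Squares are closed and parallel to the axes, and $e^\perp$ is the counterclockwise rotation of $e$ by $\pi/2$.

Let $X,Y$ be normed spaces and let $D\subset Y$ be open. A map $S:D\to X$ is \emph{Newton differentiable} if there is a map $G:D\to\Lin(Y,X)$, called a Newton derivative, such that
\[
\|S(f+h)-S(f)-G(f+h)h\|_X=o(\|h\|_Y)\qquad\text{for every }f\in D .
\]
As in the conclusion of \cite[Theorem 1]{AR}, one map $G$ serves for all base points. Every $C^1$ map is Newton differentiable.

Besides the classical theory of uniformly elliptic equations, we use the following results.

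\smallskip
\noindent\textbf{(R1)} \cite[Theorem 1]{ATU} If $B_1\subset\R^2$, $v\in W^{1,p}(B_1)$ and $\Delta_pv\in L^\infty(B_1)$, then
\[
\|v\|_{C^{1,\beta}(B_{1/2})}\le C_p\big(\|\Delta_pv\|_{L^\infty(B_1)}^{\beta}+\|v\|_{L^p(B_1)}\big).
\]

\noindent\textbf{(R2)} On a smooth bounded domain, a solution of $-\Delta_pv=g\in L^\infty$ with smooth boundary values is bounded in $C^{1,\alpha}$ up to the boundary in terms of the data, for some $\alpha>0$ \cite{Lie}. If $g\ge0$, $v\ge0$ and $v\not\equiv0$, then the inner normal derivative of $v$ is positive at boundary points where $v=0$ \cite{Vaz}.

\smallskip
\noindent\textbf{(R3)} A weight $\omega$ on $\R^2$ belongs to $A_2$ if its constant $\sup_Q|Q|^{-2}\int_Q\omega\int_Q\omega^{-1}$, with the supremum taken over all squares, is finite. In this case smooth functions are dense in
\[
H^1(D,\omega):=\Big\{w\in W^{1,1}_{\rm loc}(D):\int_D(w^2+|\nabla w|^2)\,\omega<\infty\Big\};
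\]
see \cite{Kil}. The closure of $C_c^\infty(D)$ is denoted by $H_0^1(D,\omega)$. Let $b$ be symmetric with $\omega I\le b\le q\omega I$. Solutions of $\dv(b\nabla w)=0$ are understood to lie in $H^1_{\rm loc}(D,\omega)$. They satisfy the local $L^2(\omega)$--$L^\infty$ estimate, an interior H\"older estimate and Harnack's inequality, with constants depending only on $q$ and the $A_2$ constant \cite{FKS}. In particular, they obey the strong maximum principle.

\smallskip
We call a measurable function $s:\R^2\to[0,\infty)$ \emph{admissible} if
\begin{equation}\label{eq:adm}
s(y)\le C\,(s(x)+|x-y|)\qquad\text{and}\qquad |Q\cap\{s\le t\}|\le C_\eta\,(t/\ell)^\eta\,\ell^2
\end{equation}
for all $x,y\in\R^2$, $t>0$, $\eta\in(0,1)$ and all squares $Q$ of side $\ell$. Both conditions are invariant under $s\mapsto\rho^{-1}s(x_0+\rho\,\cdot)$.

\begin{lemma}\label{lem:A2}
If $s$ is admissible, then
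\begin{equation}\label{eq:neg}
\int_Qs^{-\eta}\le C\ell^{2-\eta}
\end{equation}
for each $\eta\in(0,1)$ and all squares of side $\ell$, and $s^\theta\in A_2$. The bounds depend only on $p$, $\eta$ and the constants in \eqref{eq:adm}.
\end{lemma}

\begin{proof}
Write $\int_Qs^{-\eta}=\eta\int_0^\infty t^{-\eta-1}|Q\cap\{s\le t\}|\,\mathrm dt$. For $t\le\ell$ use \eqref{eq:adm} with an exponent in $(\eta,1)$, and for $t>\ell$ use the bound $\ell^2$. This gives \eqref{eq:neg}. If $\inf_Qs\le\ell$, then $s\le C\ell$ on $Q$, and the $A_2$ bound follows from \eqref{eq:neg} with $\eta=\theta$. Otherwise $\sup_Qs\le C\inf_Qs$.
\end{proof}

\begin{lemma}\label{lem:stab}
Let $\omega_k,\omega$ have uniformly bounded $A_2$ constants, and let $\omega_k^{-1}$ be bounded in $L^{1+\varepsilon}(B_1)$ for some $\varepsilon>0$. Let $b_k$ be symmetric with $\omega_kI\le b_k\le q\omega_kI$, and suppose that $\omega_k\to\omega$ and $b_k\to b$ uniformly in $B_1$. If $\dv(b_k\nabla w_k)=0$ and $|w_k|\le1$ in $B_1$, then a subsequence of $w_k$ converges locally uniformly to a solution of $\dv(b\nabla w)=0$.
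\end{lemma}

\begin{proof}
By (R3), a subsequence converges locally uniformly to some $w$. Caccioppoli's inequality bounds $\omega_k^{1/2}\nabla w_k$ in $L^2_{\rm loc}$, and H\"older's inequality then bounds $\nabla w_k$ in $L^\gamma_{\rm loc}$ for some $\gamma>1$. Thus $\nabla w_k\rightharpoonup\nabla w$ in $L^\gamma_{\rm loc}$. Since the coefficients converge uniformly, $\omega^{1/2}\nabla w\in L^2_{\rm loc}$ and the equation passes to the limit.
\end{proof}

We now turn to entire solutions. Let $\G_M$ be the set of all $U\in C^1(\R^2)$ with
\[
\Delta_pU=1\ \text{ in }\R^2,\qquad |\nabla U(x)-\nabla U(y)|\le M|x-y|^\beta\ \text{ for all }x,y .
\]
Applying (R1) to $\rho^{-p'}U(\rho\,\cdot)$ with $\rho\to\infty$ shows that every entire weak solution with $|U(x)|\le C(1+|x|^{p'})$ belongs to some $\G_M$. For $U\in\G_M$ put
\[
\sigma:=A(\nabla U),\qquad s_U:=|\sigma|,\qquad Z:=\{\nabla U=0\}.
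\]
The set $Z$ has empty interior, and $U$ is real analytic outside $Z$. There the matrix $E:=\nabla\sigma=a(\nabla U)D^2U$ has trace one. In the frame $(e,e^\perp)$ with $e=\nabla U/|\nabla U|$, it therefore has the form
\[
E=\begin{pmatrix}1-\kappa&q\mu\\ \mu&\kappa\end{pmatrix},\qquad\text{and we set}\qquad \delta:=-\det E=\kappa^2+q\mu^2-\kappa .
\]

The rescaling $U\mapsto\rho^{-p'}(U(x_0+\rho\,\cdot)-U(x_0))$ preserves $\G_M$, as well as the values of $\kappa$ and $\mu$ at corresponding points. For $x_0\notin Z$, the choice $\rho=s_U(x_0)$ gives a \emph{normalized} solution, that is, one with $U(0)=0$ and $|\nabla U(0)|=1$. Normalized solutions satisfy $\frac12\le|\nabla U|\le\frac32$ on a fixed ball about $0$. By the Arzel\`a--Ascoli theorem and Schauder estimates, they form a compact set in $C^1_{\rm loc}(\R^2)$ and in $C^2$ near $0$. In particular,
\begin{equation}\label{eq:Ebound}
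|E|\le C(p,M)\quad\text{in }\R^2\setminus Z .
\end{equation}

We want to show that the \emph{saddle set} $\{x\notin Z:\delta(x)>0\}$ is empty. On this set, the Cayley--Hamilton theorem gives $E^{-1}=(E-I)/\delta$. Moreover, $\det(I-E^{-1})=\det(E-I)/\det E=1$. In the frame $(e,e^\perp)$ we obtain
\begin{equation}\label{eq:H}
H:=a(\nabla U)-(D^2U)^{-1}=(I-E^{-1})\,a(\nabla U)=|\nabla U|^{p-2}\begin{pmatrix}P&R\\R&T\end{pmatrix},
\end{equation}
where
\[
P=\frac{q(\kappa^2+q\mu^2)}\delta>0,\qquad R=-\frac{q\mu}\delta,\qquad T=\frac{(1-\kappa)^2+q\mu^2}\delta,\qquad PT-R^2=q .
\]
Define
\[
J:=(P+T)\,P^{2/p-1}.
\]
Since $P+T\ge1/(2\delta)$, $P\le C/\delta$ and $p>2$, we have
\begin{equation}\label{eq:Jlower}
J\ge c(p,M)\,\delta^{-2/p}.
\end{equation}

If $U^*$ is a local Legendre transform of $U$, then $H$ is the Hessian of $|\xi|^p/p-U^*(\xi)$, and $\det H=q|\xi|^{2p-4}$. This Monge--Amp\`ere equation was studied by Daskalopoulos and Savin \cite{DaS}, from whom we take the quantity $J$ and the idea that it satisfies a maximum principle. We need a local version and prove it directly.

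\begin{lemma}\label{lem:J}
Suppose that $J$ has a local minimum at a point $x_0$ of the saddle set. Near $x_0$, use the coordinates $(\tau,\phi)$ defined by $\xi=\nabla U(x)=\exp(\tau)(\cos\phi,\sin\phi)$. Then, near $x_0$, both $J$ and $x-E^{-1}\sigma$ are constant, and $P,R$ depend only on $\phi$ and satisfy
\begin{equation}\label{eq:ode}
P'=pR,\qquad R'=qT-P,\qquad (P',R')\ne(0,0).
\end{equation}
\end{lemma}

\begin{proof}
Since $H$ is a Hessian in the variable $\xi$, we have $(\partial_\phi H)e=(\partial_\tau H)e^\perp$. Using $\partial_\phi e=e^\perp$ and $\partial_\phi e^\perp=-e$, the two components of this identity read
\[
P_\phi-2R=R_\tau+(p-2)R,\qquad R_\phi+P-T=T_\tau+(p-2)T .
\]
Regard $T=(q+R^2)/P$ and $J$ as functions of $Y=(P,R)$. Then
\[
Y_\phi=\mathcal AY_\tau+N,\qquad \mathcal A=\begin{pmatrix}0&1\\-T/P&2R/P\end{pmatrix},\qquad N=\begin{pmatrix}pR\\qT-P\end{pmatrix}.
\]
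The matrix $\mathcal A$ has no real eigenvalue, since $(\tr\mathcal A)^2-4\det\mathcal A=-4q/P^2$. The vector $N$ does not vanish. Indeed, $N=0$ would force $(P,R,T)=(q,0,1)$, that is, $H=a(\nabla U)$, which contradicts \eqref{eq:H}. Differentiation gives
\[
\nabla_YJ=\tfrac2p\,P^{2/p-2}\,(P-qT,\ pR),
\]
so $\nabla_YJ$ is nonzero and orthogonal to $N$.

Choose a smooth function $\Theta(Y)$ near $Y(x_0)$ with $\nabla_Y\Theta\cdot N=1$. Then $(J,\Theta)$ are local coordinates in the $Y$-plane. With $K:=\Theta-\phi$ the system becomes
\[
\begin{pmatrix}J_\phi\\K_\phi\end{pmatrix}=\begin{pmatrix}c_{11}&c_{12}\\c_{21}&c_{22}\end{pmatrix}\begin{pmatrix}J_\tau\\K_\tau\end{pmatrix},
\]
where $(c_{ij})$ is smooth and similar to $\mathcal A$. In particular $c_{12}\ne0$, and
\[
K_\tau=\frac{J_\phi-c_{11}J_\tau}{c_{12}},\qquad K_\phi=\frac{c_{22}J_\phi-(\det\mathcal A)J_\tau}{c_{12}} .
\]
Equating the mixed derivatives of $K$ yields
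\[
J_{\phi\phi}-(\tr\mathcal A)J_{\tau\phi}+(\det\mathcal A)J_{\tau\tau}+d_1J_\tau+d_2J_\phi=0
\]
with smooth $d_1,d_2$. This equation is elliptic and has no zeroth order term. By the strong maximum principle, $J$ is constant near $x_0$. Then $K_\tau=0$, hence $Y_\tau=0$, and \eqref{eq:ode} follows.

It also follows that $D^2U^*=a(\xi)-H$ satisfies $\partial_\tau D^2U^*=(p-2)D^2U^*$. Since $a(\xi)\xi=q\sigma$, we have
\begin{equation}\label{eq:center}
x-E^{-1}\sigma=\nabla U^*(\xi)-q^{-1}D^2U^*(\xi)\,\xi .
\end{equation}
The $\xi$-derivative of the right-hand side is $D^2U^*-q^{-1}(D^2U^*+\partial_\tau D^2U^*)=0$.
\end{proof}

The next theorem is the main result of this section. As in Caffarelli's proof of convexity for global solutions of the obstacle problem \cite{Caf}, compactness is used to attain the worst value of a scale invariant quantity. The last step concerns homogeneous solutions, which have recently been classified in the plane \cite{Hom1,Hom2}. We include a short argument for that step to keep the proof self-contained.

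\begin{theorem}\label{thm:convex}
Let $p>2$. Every weak solution of $\Delta_pU=1$ in $\R^2$ with $|U(x)|\le C(1+|x|^{p'})$ is convex.
\end{theorem}

\begin{proof}
Fix $M$, and suppose that some member of $\G_M$ has a nonempty saddle set. Let $J_0$ be the infimum of $J$ over all members of $\G_M$ and all points of their saddle sets. We may take a minimizing sequence that consists of normalized solutions evaluated at the origin. By \eqref{eq:Jlower}, $\delta$ stays away from zero along this sequence. By compactness, $J_0$ is attained by some $U\in\G_M$ at a point $x_0$ of its saddle set.

\emph{This solution is homogeneous.} Let $O$ be the component of $\R^2\setminus Z$ containing $x_0$. The set $\{x\in O:\delta>0,\ J=J_0\}$ is open by Lemma \ref{lem:J}. It is closed in $O$, because $\delta\ge c>0$ on it by \eqref{eq:Jlower}. So it equals $O$. After a translation, Lemma \ref{lem:J} gives $x=E^{-1}\sigma$ in $O$, and in particular $0\notin O$. The matrix $E^{-1}=(E-I)/\delta$ is bounded, so $|x|\le C|\sigma(x)|$ in $O$. As $\sigma=0$ on $\partial O$, we get $\partial O\subset\{0\}$ and hence $O=\R^2\setminus\{0\}$. The identity $(\nabla\sigma)x=\sigma$ says that $\sigma$ is positively homogeneous of degree one.

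\emph{There is no homogeneous saddle.} The set $\Gamma=\{|\nabla U|=1\}$ is a Jordan curve around the origin. Since $D^2U$ is invertible, $\nabla U$ maps $\Gamma$ onto the unit circle as a covering with $n\ge1$ sheets. Let $x(\phi)$ be the $2\pi n$-periodic parametrization of $\Gamma$ with $\nabla U(x(\phi))=e=(\cos\phi,\sin\phi)$. Along it, $P$ and $R$ solve \eqref{eq:ode}. Put $g:=q-P$. By \eqref{eq:H} and \eqref{eq:center},
\[
q\,x(\phi)=(q-P)\,e-R\,e^\perp=g\,e+p^{-1}g'\,e^\perp .
\]
In one period, $x$ winds $\pm1$ times around the origin and $e$ winds $n$ times. Hence $(g,g'/p)$ has winding number $-n\pm1$. At each zero of $g$ this curve crosses the vertical axis transversally and clockwise. Therefore $g$ has at most $2(n+1)$ zeros per period.

Now let $y:=P^{2/p}$. From \eqref{eq:ode} and $R^2=PT-q$ we obtain $y'=2P^{2/p-1}R$ and
\[
y''=2P^{2/p-1}(T-P)+2q(p-2)P^{2/p-2}=2J_0-4y+2q(p-2)y^{1-p}.
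\]
Consequently
\[
(y')''+\big(4+2q^2(p-2)y^{-p}\big)\,y'=0 ,
\]
and $y'\not\equiv0$ by \eqref{eq:ode}. The coefficient is larger than $4$. By Sturm's comparison theorem, $R$ has more than $4n$ zeros per period, and they are simple. At a zero of $R$ we have $R'=q^2/P-P=g\,(q+P)/P$. Thus $g$ has opposite signs at consecutive zeros of $R$, and so it has more than $4n$ zeros per period. This gives $4n<2(n+1)$, which is impossible.

\emph{Conclusion.} Every $U\in\G_M$ therefore satisfies $\det D^2U\ge0$ outside $Z$. Since $\tr(a(\nabla U)D^2U)=1$, this means $D^2U\ge0$ there. Along any line, the derivative of $U$ is continuous, and it is nondecreasing on each interval where it does not vanish. Such a function is nondecreasing on the whole line.
\end{proof}

\begin{lemma}\label{lem:structure}
Let $U\in\G_M$.
\begin{itemize}
\item[(i)] $|Q\cap\{s_U\le t\}|\le4qt\ell$ for every square $Q$ of side $\ell$. Hence $s_U$ is admissible, with constants depending only on $p$ and $M$.
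\item[(ii)] Each directional derivative $\partial_eU$ solves $L_Uw=0$ in $\R^2$.
\item[(iii)] If $Z$ contains a ray issuing from $0$, then $U=U(0)+|x_1|^{p'}/p'$ after a rotation.
\item[(iv)] If $Z=\{0\}$, then $D^2U$ is positive definite in $\R^2\setminus\{0\}$.
\end{itemize}
\end{lemma}

\begin{proof}
By Theorem \ref{thm:convex}, $Z$ is convex. It has empty interior, so it lies in a line. Put $\omega=s_U^\theta=|\nabla U|^{p-2}$. Convexity and the equation give $\omega\Delta U\le1\le q\omega\Delta U$ outside $Z$.

(i) The function $\partial_iU$ is monotone in $x_i$. Integrating first in that variable, we find
\[
|Q\cap\{s_U\le t\}|\le qt^\theta\sum_{i=1}^2\int_{(Q\setminus Z)\cap\{|\partial_iU|\le t^\beta\}}\partial_{ii}U\le qt^\theta\cdot2\cdot2t^\beta\ell .
\]
The first condition in \eqref{eq:adm} follows from the H\"older bound on $\nabla U$.

(ii) The field $\nabla U$ is continuous, it is smooth outside a line, and $|D^2U|\le\omega^{-1}\in L^1_{\rm loc}$. Hence $\nabla U\in W^{1,1}_{\rm loc}$, and $\omega|D^2U|^2\le\omega^{-1}$ is locally integrable. By \eqref{eq:Ebound}, $\sigma$ is Lipschitz. Finally, $a(\nabla U)\nabla\partial_eU=\partial_e\sigma$ is divergence free because $\dv\sigma=1$.

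(iii) Let $e$ be the direction of the ray. Monotonicity of $\nabla U$ gives $\nabla U(x)\cdot(x-te)\ge0$ for all $t>0$, so $\partial_eU\le0$. Since $\partial_eU(0)=0$, (ii) and the strong maximum principle imply $\partial_eU\equiv0$. Integrating the remaining ordinary differential equation gives the formula.

(iv) Suppose that $D^2U(x_0)e=0$ with $x_0\ne0$ and $|e|=1$. Assume that $\partial_eU-\partial_eU(x_0)$ does not vanish identically near $x_0$. Its first nonzero Taylor polynomial $\pi$ at $x_0$ is homogeneous of degree $k\ge2$, and it solves the elliptic equation with constant matrix $a(\nabla U(x_0))$. Convexity gives $\partial_e\pi\ge0$. This derivative solves the same equation and vanishes at the origin, so $\partial_e\pi\equiv0$. Then $\pi=c(e^\perp\cdot x)^k$, which is a solution only for $c=0$, a contradiction. By analyticity, $\partial_eU$ is constant in $\R^2\setminus\{0\}$, and the constant is $\partial_eU(0)=0$. But then $Z$ contains a line.
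\end{proof}

We can now bound the oscillation of solutions of the linearized equation. The last case below is Rad\'o's classical argument for saddle surfaces, carried out with $\nabla U$ as a harmonic coordinate system; compare \cite{AN}.

\begin{lemma}\label{lem:pointwise}
Let $U\in\G_M$, and let $w$ be a bounded solution of $L_Uw=0$ in $B_1$. Then $\osc_{B_\rho}w=O(\rho^\lambda)$ as $\rho\to0$, for every $\lambda\in(0,\beta)$.
\end{lemma}

\begin{proof}
If $0\notin Z$, then $w$ is smooth near $0$. Assume that $0\in Z$.

\emph{Case 1: $U=|x_1|^{p'}/p'$.} Here $a(\nabla U)=|x_1|^\theta\operatorname{diag}(q,1)$ is independent of $x_2$. Normalize $w$ so that $0\le w\le1$. Difference quotients in $x_2$, Caccioppoli's inequality and (R3) show that $\partial_2w$ and $\partial_2^2w$ are solutions, bounded by $C(p)$ on $[-\frac12,\frac12]^2$. The flux $F=q|x_1|^\theta\partial_1w$ satisfies $\partial_1F=-|x_1|^\theta\partial_2^2w$. So its oscillation is at most $C$ on almost every horizontal segment of this square. On such a segment we also have $|\int F|x_1|^{-\theta}\,\mathrm dx_1|\le q$. Thus $|F|\le C$, that is, $|\partial_1w|\le C|x_1|^{-\theta}$. We conclude that
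\begin{equation}\label{eq:1D}
\osc_{B_\rho}w\le C_0(p)\,\rho^\beta\osc_{B_1}w\qquad\text{for }\rho\le\tfrac12 .
\end{equation}

\emph{Case 2: $Z\ne\{0\}$.} Then $Z$ contains a segment issuing from $0$. By Lemma \ref{lem:structure}(iii), every limit of the rescalings $t^{-p'}(U(t\,\cdot)-U(0))$ as $t\to0$ is a rotation of the function in Case 1. Fix $\rho\le\frac12$ with $C_0\rho^\beta<\rho^\lambda$. We claim that
\[
\osc_{B_{\rho t}}w\le\rho^\lambda\osc_{B_t}w\qquad\text{for all small }t.
\]
Suppose that this fails along $t_k\to0$. By Lemmas \ref{lem:A2}, \ref{lem:stab} and \ref{lem:structure}(i), a subsequence of $(w(t_k\,\cdot)-w(0))/\osc_{B_{t_k}}w$ converges to a solution that violates \eqref{eq:1D}. This proves the claim, and iteration gives the assertion.

\emph{Case 3: $Z=\{0\}$.} By Lemma \ref{lem:structure}(iv), $V=\nabla U$ is a homeomorphism onto an open set and a diffeomorphism away from $0$. Choose $\varepsilon>0$ with $\overline B_\varepsilon\subset V(B_1)$, and put
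\[
D:=V^{-1}(B_\varepsilon),\qquad W:=w\circ V^{-1},\qquad \psi(\phi):=W(\varepsilon\cos\phi,\varepsilon\sin\phi),\qquad m:=\max(|\psi'|+|\psi''|).
\]
Let $x_0\in D\setminus\{0\}$ and $\zeta:=\nabla W(V(x_0))$. By Lemma \ref{lem:structure}(ii),
\[
v:=w-w(x_0)-\zeta\cdot(V-V(x_0))
\]
solves $L_Uv=0$ in $B_1$. It is analytic away from $0$, and $v(x_0)=0$, $\nabla v(x_0)=0$.

We show that $v$ has at least three zeros on $\partial D$. This is clear if $v\equiv0$. Otherwise, the leading Taylor polynomial of $v$ at $x_0$ has degree at least two and is harmonic after a linear change of variables. So there are four short segments issuing from $x_0$ on which $v$ has the signs $+,-,+,-$ in cyclic order. By the maximum principle, every component of $\overline D\cap\{v>0\}$ and of $\overline D\cap\{v<0\}$ meets $\partial D$. If $v$ had at most two zeros on $\partial D$, both sets would therefore be path connected. Joining the two positive segments would give a Jordan curve in $\{v>0\}\cup\{x_0\}$ that separates the two negative segments, which is a contradiction.

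Write $\zeta=|\zeta|(\cos\phi_0,\sin\phi_0)$. By Rolle's theorem, $\psi'(\phi)+\varepsilon|\zeta|\sin(\phi-\phi_0)$ has at least three zeros on the circle. If $\varepsilon|\zeta|>2m$, all its zeros lie in the two arcs where $|\sin(\phi-\phi_0)|<\frac12$, and it is strictly monotone on each of them. Hence $|\zeta|\le2m/\varepsilon$. As $x_0$ was arbitrary, $W$ is Lipschitz in $B_\varepsilon$. It follows that $|w(x)-w(0)|\le C|\nabla U(x)|\le C|x|^\beta$ near $0$.
\end{proof}

\section{Application to the control problem}\label{sec:appl}

Fix a compact set $\K\subset\F$. Its elements are equicontinuous and bounded below by some $f_*>0$. In this section, constants may depend on $p$, $\Omega$, $\K$ and the exponents involved, but not on $f\in\K$. Put $\Omega_t:=\{x\in\Omega:\dist(x,\partial\Omega)>t\}$.

By (R2) and uniqueness, $f\mapsto u(f)$ is continuous from $\F$ into $C^1(\overline\Omega)$. Hence (R1) and (R2) provide $d>0$ such that $u=u(f)$ satisfies
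\begin{equation}\label{eq:basic}
\|u\|_{C^{1,\alpha}(\overline\Omega)}\le C,\qquad |\nabla u|\ge c>0\ \text{ in }\overline\Omega\setminus\Omega_{4d},\qquad [\nabla u]_{C^{0,\beta}(\Omega_d)}\le C
\end{equation}
for all $f\in\K$. Define
\[
s_f:=|\nabla u(f)|^{p-1}\ \text{ in }\overline\Omega,\qquad s_f:=1+\dist(\cdot,\Omega)\ \text{ in }\R^2\setminus\overline\Omega,\qquad \omega_f:=s_f^\theta .
\]
By \eqref{eq:basic}, $s_f$ satisfies the first condition in \eqref{eq:adm}.

Suppose that $f_k\in\K$, $t_k\to0$ and $s_{f_k}(x_k)=O(t_k)$. Then $x_k\in\Omega_{4d}$ for large $k$. With $u_k=u(f_k)$, the functions
\begin{equation}\label{eq:blowup}
U_k(y):=\frac{u_k(x_k)-u_k(x_k+t_ky)}{f_k(x_k)^\beta\,t_k^{p'}}
\end{equation}
satisfy
\[
\Delta_pU_k=\frac{f_k(x_k+t_ky)}{f_k(x_k)}\to1,\qquad |\nabla U_k|^{p-1}=\frac{s_{f_k}(x_k+t_ky)}{f_k(x_k)\,t_k}.
\]
By \eqref{eq:basic}, a subsequence converges in $C^1_{\rm loc}(\R^2)$ to an element of some $\G_M$.

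\begin{lemma}\label{lem:weight}
The functions $s_f$, $f\in\K$, are admissible with uniform constants. In particular, the weights $\omega_f$ have uniformly bounded $A_2$ constants.
\end{lemma}

\begin{proof}
Call a square of side $\ell$ \emph{critical} if $s_f\le\ell$ at one of its points. On such a square, $s_f\le C_1\ell$. Let $C_2:=4qC_1/f_*$. We claim that for each integer $m\ge2$ there is $\ell_m>0$ with the following property: if a square of side $\ell\le\ell_m$ is divided into $m^2$ equal squares, then at most $C_2m$ of them are critical.

Suppose not. Then there are offending squares with corners $x_k$ and sides $t_k\to0$, and these squares are critical themselves. Form \eqref{eq:blowup}, and pass to a subsequence along which $U_k\to U$ and the critical subsquares occupy the same positions. Then $s_U\le C_1/(mf_*)$ on a subset of a unit square whose area exceeds $C_2/m$. This contradicts Lemma \ref{lem:structure}(i).

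Given $\eta\in(0,1)$, fix $m$ with $C_2m\le m^{2-\eta}$. Let $Q$ have side $\ell\le\ell_m$, and subdivide it repeatedly. The parent of a critical square is critical, so generation $i$ contains at most $m^{(2-\eta)i}$ critical squares. They cover $Q\cap\{s_f\le\ell m^{-i}\}$, which therefore has area at most $m^{-\eta i}\ell^2$. This proves \eqref{eq:adm} for $\ell\le\ell_m$.

Covering $\overline\Omega$ by finitely many such squares gives $|\{s_f\le t\}|\le Ct^\eta$ for $t<1$. For $t\ge1$ we have $|\{s_f\le t\}|\le Ct^2$. These two bounds imply \eqref{eq:adm} for $\ell>\ell_m$.
\end{proof}

The weighted Sobolev inequality in the next proof is derived by the method of \cite{DS}.

\begin{lemma}\label{lem:Linf}
Let $f\in\K$, let $D\subset\Omega$ be open with diameter $\rho$, and let $h\in L^2(D)$. Then $L_{u(f)}w=h$ has a unique solution $w\in H_0^1(D,\omega_f)$, and $\|w\|_{L^\infty}\le C\rho^\beta\|h\|_{L^2}$.
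\end{lemma}

\begin{proof}
Fix $\gamma\in(1,2-\theta)$ and $m\in(4,4/(2-\gamma))$. Summing \eqref{eq:neg} over dyadic annuli gives $\int_D\omega_f^{-1}(y)|x-y|^{-\gamma}\,\mathrm dy\le C\rho^{2-\theta-\gamma}$ for $x\in D$. For $v\in C_c^\infty(D)$, the Cauchy--Schwarz inequality then yields
\[
|v(x)|^2\le\Big(\int_D\frac{|\nabla v(y)|}{|x-y|}\,\mathrm dy\Big)^2\le C\rho^{2-\theta-\gamma}\int_D\frac{\omega_f(y)|\nabla v(y)|^2}{|x-y|^{2-\gamma}}\,\mathrm dy .
\]
Minkowski's inequality in $L^{m/2}(D)$ gives $\|v\|_{L^m}^2\le C\rho^{4/m-\theta}\int_D\omega_f|\nabla v|^2$. Existence and uniqueness follow from the Lax--Milgram lemma. Testing with $(w-k)^+$, we obtain
\[
(l-k)\,|\{w>l\}|^{1/m}\le C\rho^{4/m-\theta}\|h\|_{L^2}\,|\{w>k\}|^{1/2-1/m}\qquad\text{for }l>k\ge0 .
\]
Since $m>4$, Stampacchia's iteration \cite[Chapter II, Lemma B.1]{KS} gives
\[
w\le C\rho^{4/m-\theta}|D|^{1/2-2/m}\|h\|_{L^2}\le C\rho^\beta\|h\|_{L^2}.
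\]
The same bound holds for $-w$.
\end{proof}

We denote the solution for $D=\Omega$ by $G(f)h$. The weight $\omega_f$ is bounded in $\Omega$ and bounded away from zero near $\partial\Omega$. Together with (R3), this shows that
\[
H_0^1(\Omega)\subset H_0^1(\Omega,\omega_f)=H^1(\Omega,\omega_f)\cap W_0^{1,1}(\Omega).
\]

\begin{lemma}\label{lem:apriori}
Let $0<\lambda<\beta$ and $1\le r<r_p$. For all $f\in\K$ and $h\in L^2(\Omega)$,
\[
\|G(f)h\|_{C^{0,\lambda}(\overline\Omega)}+\|G(f)h\|_{W_0^{1,r}(\Omega)}\le C\|h\|_{L^2(\Omega)} .
\]
\end{lemma}

\begin{proof}
Since $\theta r<1$, we may increase $\lambda$ and assume that $(1-\lambda)r<1$.

\emph{Step 1: decay for the homogeneous equation.} We claim that there are $\rho_0\in(0,\frac12)$ and $t_0\in(0,d)$ with the following property. If $f\in\K$, $x\in\Omega_{2d}$, $t\le t_0$, and $v$ is a bounded solution of $L_{u(f)}v=0$ in $B_t(x)$, then
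\begin{equation}\label{eq:decay}
\osc_{B_{\rho t}(x)}v\le\tfrac12\rho^\lambda\osc_{B_t(x)}v\qquad\text{for some }\rho\in[\rho_0,\tfrac12].
\end{equation}
The number $\rho$ may depend on $f$, $x$, $t$ and $v$.

Otherwise there are $f_k$, $x_k$, $t_k\to0$ and $v_k$ for which the inequality fails for every $\rho\in[\frac1k,\frac12]$. Rescale $v_k$ to $B_1$ and normalize it so that its infimum is $0$ and its supremum is $1$. After passing to a subsequence, there are two cases.

If $s_{f_k}(x_k)/t_k$ is bounded, then the rescaled equation is $L_{U_k}v_k=0$, with $U_k\to U\in\G_M$ as in \eqref{eq:blowup}. By Lemmas \ref{lem:A2}, \ref{lem:stab} and \ref{lem:weight}, a subsequence of $v_k$ converges to a solution $v$ of $L_Uv=0$.

If $s_{f_k}(x_k)/t_k\to\infty$, then $t_k^\beta=o(|\nabla u_k(x_k)|)$. By \eqref{eq:basic}, a subsequence of the matrices $a(\nabla u_k(x_k+t_k\,\cdot))/\omega_{f_k}(x_k)$ converges uniformly to a constant positive definite matrix. Lemma \ref{lem:stab} now gives a smooth limit $v$.

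In both cases $\osc_{B_\rho}v\ge\frac12\rho^\lambda$ for all $\rho\in(0,\frac12]$. This contradicts smoothness in the second case. In the first case it contradicts Lemma \ref{lem:pointwise}, applied with an exponent in $(\lambda,\beta)$.

\emph{Step 2: the H\"older estimate.} Let $w=G(f)h$ with $\|h\|_{L^2}\le1$. By Lemma \ref{lem:Linf}, $|w|\le C$. Fix $x\in\Omega_{2d}$ and set $\Psi(t):=t^{-\lambda}\osc_{B_t(x)}w$. In $B_t(x)$, $t\le t_0$, the same lemma allows us to write $w=v+z$, where $L_{u(f)}v=0$ and $|z|\le Ct^\beta$. By \eqref{eq:decay}, there is $\rho\in[\rho_0,\frac12]$ with
\[
\Psi(\rho t)\le\tfrac12\Psi(t)+C\rho_0^{-\lambda}t^{\beta-\lambda}.
\]
Starting from $t_0$, we find that $\Psi$ is bounded along a sequence $t_i\to0$ with $t_{i+1}\ge\rho_0t_i$. Hence
\begin{equation}\label{eq:holder}
\osc_{B_t(x)}w\le Ct^\lambda\qquad\text{for }x\in\Omega_{2d},\ t\le t_0 .
\end{equation}
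In $\Omega\setminus\Omega_{4d}$ the equation is uniformly elliptic with H\"older coefficients. Classical estimates bound $w$ in $W^{1,m}(\Omega\setminus\overline{\Omega_{3d}})$ for every $m<\infty$. Together with \eqref{eq:holder}, this gives the bound in $C^{0,\lambda}(\overline\Omega)$.

\emph{Step 3: the gradient estimate.} Let $x\in\Omega_{2d}$ with $s_f(x)>0$, and put $t:=c_0s_f(x)$. By \eqref{eq:basic}, we can fix $c_0>0$ so small that $2t\le t_0$ and $|\nabla u-\nabla u(x)|\le\frac12|\nabla u(x)|$ in $B_{2t}(x)$. The matrix $a(\nabla u(x+t\,\cdot))/\omega_f(x)$ is then uniformly elliptic and bounded in $C^{0,\beta}(B_2)$. The interior $W^{1,r}$ estimate and \eqref{eq:holder} give
\[
\Big(t^{-2}\int_{B_t(x)}|\nabla w|^r\Big)^{1/r}\le C\big(t^{-1}\osc_{B_{2t}(x)}w+t^{-\theta}\|h\|_{L^2}\big)\le Ct^{\lambda-1}.
\]
Since $s_f$ is comparable to $t$ on this ball, $\int_{B_t(x)}|\nabla w|^r\le C\int_{B_t(x)}s_f^{-(1-\lambda)r}$. The set $\{s_f=0\}$ is null by Lemma \ref{lem:weight}. Besicovitch's covering theorem and \eqref{eq:neg} now yield
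\[
\int_{\Omega_{2d}}|\nabla w|^r\le C\int_\Omega s_f^{-(1-\lambda)r}\le C .
\]
The rest of $\Omega$ was treated in Step 2.
\end{proof}

These lemmas lead to the positive half of \eqref{eq:main}.

\begin{theorem}\label{thm:C1}
Let $p>2$, let $\Omega\subset\R^2$ be a smooth bounded domain, and let $X=W_0^{1,r}(\Omega)\cap C^{0,\lambda}(\overline\Omega)$ with $1\le r<r_p$ and $0<\lambda<1/(p-1)$. Then $G:\F\to\Lin(L^2(\Omega),X)$ is continuous, and $\F\ni f\mapsto u(f)\in X$ is continuously Fr\'echet differentiable with derivative $G(f)$. In particular, this map is locally Lipschitz and Newton differentiable.
\end{theorem}

\begin{proof}
Let $f_k\to f$ in $\F$ and $h_k\rightharpoonup h$ in $L^2(\Omega)$. We first show that $w_k:=G(f_k)h_k\to G(f)h$ in $X$. It suffices to do so along a subsequence. The matrices $a_k:=a(\nabla u(f_k))$ converge uniformly to $a_\infty:=a(\nabla u(f))$.

Apply Lemma \ref{lem:apriori} to the compact set $\{f,f_1,f_2,\dots\}$, with exponents $\bar r\in(r,r_p)$ and $\bar\lambda\in(\lambda,\beta)$. Along a subsequence, $w_k\to w$ in $C^{0,\lambda}(\overline\Omega)$ and weakly in $W_0^{1,\bar r}(\Omega)$. The energies $\int a_k\nabla w_k\cdot\nabla w_k=\int h_kw_k$ are bounded, so $a_k^{1/2}\nabla w_k\rightharpoonup a_\infty^{1/2}\nabla w$ in $L^2$. Thus $w\in H_0^1(\Omega,\omega_f)$ and $L_{u(f)}w=h$, that is, $w=G(f)h$. Moreover,
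\[
\int_\Omega a_k\nabla w_k\cdot\nabla w_k=\int_\Omega h_kw_k\to\int_\Omega hw=\int_\Omega a_\infty\nabla w\cdot\nabla w ,
\]
so the convergence in $L^2$ is strong. Since $a_\infty$ is invertible almost everywhere, $\nabla w_k\to\nabla w$ in measure. The bound in $L^{\bar r}$ gives convergence in $L^r$.

The same argument applies to the constant sequence $f_k=f$, so $(G(f_k)-G(f))h_k\to0$ in $X$. The unit ball of $L^2(\Omega)$ is weakly sequentially compact. Hence $G(f_k)\to G(f)$ in operator norm.

Next let $f\in\F$, $h\in C(\overline\Omega)$, $u_t:=u(f+th)$ and $z_t:=(u_t-u_0)/t$. Then
\[
-\dv(b_t\nabla z_t)=h,\qquad b_t:=\int_0^1a\big(\nabla u_0+\tau(\nabla u_t-\nabla u_0)\big)\,\mathrm d\tau\ge c_p\,\omega_fI ,
\]
and $b_t\to a(\nabla u_0)$ uniformly as $t\to0$. Testing with $z_t$ bounds $z_t$ in $H_0^1(\Omega,\omega_f)$, which embeds continuously into $W_0^{1,1}(\Omega)$. Every weak limit point therefore solves $L_{u_0}z=h$, and so $z_t\rightharpoonup G(f)h$.

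If $f$ and $f+h$ belong to the convex set $\F$, this applies at each point of the segment between them. Pairing with test functions and integrating in $t$ gives
\[
u(f+h)-u(f)=\int_0^1G(f+th)h\,\mathrm dt .
\]
The integrand is continuous with values in $X$, and the continuity of $G$ completes the proof.
\end{proof}

\begin{corollary}
For every $p>2$, the functional $j$ in \eqref{eq:j} is continuously differentiable on $\F$, and $j'(f)h=\int_\Omega h\,G(f)(u(f)-u^d)\,\mathrm dx$.
\end{corollary}

\begin{proof}
Use the chain rule and the symmetry of $G(f)$ on $L^2(\Omega)$.
\end{proof}

\section{Counterexamples}\label{sec:lower}

We show that the exponent $r_p$ cannot be reached on any domain. The obstruction is a pile with a horizontal crest, which a smooth change of the source can move sideways. The crest must end inside $\Omega$ without making the source discontinuous.

\begin{lemma}\label{lem:crest}
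Suppose that $0\in\Omega$. There are $f_0\in\F$, a constant $c$ and a square $Q\subset\Omega$ centered at $0$ such that $u(f_0)=c-|x_1|^{p'}/p'$ in $Q$.
\end{lemma}

\begin{proof}
\emph{Step 1: a crest of finite length.} Choose $\ell>0$ with $\Sigma:=\{0\}\times[-\ell,\ell]\subset\Omega$. Let $k\in C^\infty(\R)$ be convex, even and nonnegative, with zero set $[-\ell,\ell]$. Define $\xi=\xi(x)\in\R^2$ by
\[
\xi_2=k'(x_2),\qquad A_1(\xi)=|\xi|^{p-2}\xi_1=x_1 .
\]
The map $\xi$ is continuous and vanishes exactly on $\Sigma$. It is smooth elsewhere, because $a_{11}(\xi)>0$ for $\xi\ne0$. Put
\[
U(x):=x_1\xi_1-|\xi|^p/p+k(x_2).
\]
For $|x_2|\le\ell$ we have $U=|x_1|^{p'}/p'$. Differentiation shows that $U\in C^1$ and
\[
\nabla U=\big(\xi_1,\ \xi_2-A_2(\xi)k''\big)=\xi+O(|\xi|^{p-1}).
\]
Near $\Sigma$, but outside it, we also find
\[
U_{11}=\frac1{a_{11}(\xi)},\qquad U_{12}=-\frac{a_{12}(\xi)}{a_{11}(\xi)}\,k''=O(1),
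\]
\[
U_{22}=k''-A_2(\xi)k'''-k''\big(a_{21}(\xi)U_{12}+a_{22}(\xi)k''\big)=O(1).
\]
Away from the origin, $a_{11}$ is positive, smooth and homogeneous of degree $p-2$. Therefore
\[
\Delta_pU=\frac{a_{11}(\nabla U)}{a_{11}(\xi)}+O(|\xi|^{p-2})=1+O(|\xi|^{p-2}).
\]
The flux $A(\nabla U)$ is continuous, so its divergence has no singular part on the segment $\Sigma$. Thus, on a small rectangle around $\Sigma$, the function $\Delta_pU$ is continuous and at least $\frac12$, and $\nabla U\ne0$ outside $\Sigma$.

The function $U$ is even in $x_1$ and strictly increasing in $|x_1|$. Moreover, $U(0,x_2)=k-|k'|^p/p$ is strictly increasing in $|x_2|$ when $|x_2|-\ell$ is small and positive. So, for small $\delta>0$, the part of the rectangle where $U<\delta$ is a smooth Jordan domain $D$ with $\Sigma\subset D\Subset\Omega$.

\emph{Step 2: extension to $\Omega$.} Let $\nu$ be the outer normal of $D$. Solve $-\Delta_pv=\eta$ in $\Omega\setminus\overline D$, with $v=1$ on $\partial D$ and $v=0$ on $\partial\Omega$. For $\eta=0$, (R2) applied to $1-v$ gives $\partial_\nu v<0$ on $\partial D$. By the $C^{1,\alpha}$ bounds and uniqueness, this persists for a small constant $\eta>0$, which we fix. Near $\partial D$ the equation is nondegenerate, so $v$ is smooth up to $\partial D$. Extend it smoothly across $\partial D$.

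Put $\tilde v:=1+\varepsilon(\delta-U)$, with $\varepsilon>0$ so small that $|\nabla\tilde v|<|\nabla v|$ on $\partial D$. In a thin collar around $\partial D$, the difference $z:=v-\tilde v$ is positive in $D$ and negative outside $\overline D$. On $\partial D$, both gradients are negative multiples of $\nu$. Hence $\tr(a(\nu)D^2v)<0$ and $\tr(a(\nu)D^2\tilde v)<0$ there. By continuity, in a thinner collar,
\begin{equation}\label{eq:collar}
\tr\Big(a\big(\chi\nabla v+(1-\chi)\nabla\tilde v\big)\big(\chi D^2v+(1-\chi)D^2\tilde v\big)\Big)<0\qquad\text{for all }\chi\in[0,1].
\end{equation}

Let $m$ be a smooth concave function that equals $\min(t,0)$ outside a sufficiently small neighborhood of $t=0$. Define $u_0:=\tilde v+m(z)$ in the collar, $u_0:=\tilde v$ in the rest of $D$, and $u_0:=v$ in the rest of $\Omega$. With $\chi=m'(z)\in[0,1]$, we have in the collar
\[
\nabla u_0=\chi\nabla v+(1-\chi)\nabla\tilde v,\qquad D^2u_0\le\chi D^2v+(1-\chi)D^2\tilde v .
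\]
By \eqref{eq:collar} and Step 1, $-\Delta_pu_0\in\F$. The function $u_0/\varepsilon$ is the required state.
\end{proof}

Newton derivatives are neither unique nor required to be locally bounded, so the failure of a Lipschitz estimate at one point does not exclude them. The next lemma allows us to use a whole curve of such points instead.

\begin{lemma}\label{lem:newton}
Let $G_S$ be a Newton derivative of $S:D\subset Y\to X$, and let $t\mapsto f_t\in D$ be Lipschitz on a nondegenerate compact interval $I$. Then there are $\tau\in I$ and $t_i\in I\setminus\{\tau\}$ with $t_i\to\tau$ and
\[
\|S(f_\tau)-S(f_{t_i})-G_S(f_\tau)(f_\tau-f_{t_i})\|_X\le|\tau-t_i| .
\]
\end{lemma}

\begin{proof}
Let $I_n$ be the set of all $t\in I$ such that $\|S(f_\tau)-S(f_t)-G_S(f_\tau)(f_\tau-f_t)\|_X\le|\tau-t|$ for all $\tau\in I$ with $|\tau-t|<1/n$. By the definition of a Newton derivative, these sets cover $I$. So one of them is infinite, and we take $\tau$ to be an accumulation point of it.
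\end{proof}

\begin{theorem}\label{thm:lower}
Let $p>2$, and let $\Omega\subset\R^2$ be a smooth bounded domain.
\begin{itemize}
\item[(i)] There is a curve $f_t\in\F$, $|t|\le t_0$, such that $f_t-f_0$ is smooth in $(t,x)$ and supported in a fixed compact subset of $\Omega$, and
\begin{equation}\label{eq:blow}
\lim_{t\to\tau}\frac{\|u(f_t)-u(f_\tau)\|_X}{|t-\tau|}=\infty\qquad\text{for every }|\tau|\le t_0 .
\end{equation}
Here $X$ is any of the spaces $W_0^{1,r}(\Omega)$ with $r_p\le r<\infty$, or $C^{0,\lambda}(\overline\Omega)$ with $1/(p-1)<\lambda\le1$. For these spaces, $\F\ni f\mapsto u(f)\in X$ is neither locally Lipschitz nor Newton differentiable.
\item[(ii)] For any normed space $X$ containing the states, $f\mapsto u(f)\in X$ is not Newton differentiable on any neighborhood of $0$ in $C(\overline\Omega)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) After a translation, take $f_0$ and $Q$ from Lemma \ref{lem:crest}. Let $\zeta$ be smooth, compactly supported in the interior of $Q$, and equal to $1$ on a smaller square $Q'$ centered at $0$. Put $\psi_t:=x_1-t\zeta$. Define $u_t:=c-|\psi_t|^{p'}/p'$ in $Q$ and $u_t:=u(f_0)$ elsewhere. In $Q$ we have
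\[
A(\nabla u_t)=-\psi_t\,A(\nabla\psi_t).
\]
For small $t$ this field is smooth in $(t,x)$, because $\nabla\psi_t\ne0$. Hence $f_t:=-\Delta_pu_t$ has the stated regularity and belongs to $\F$ for $|t|\le t_0$, if $t_0$ is small. By uniqueness, $u(f_t)=u_t$.

We also take $t_0$ less than half the side of $Q'$. In $Q'$ we have $\partial_1u_t=-|x_1-t|^{\beta-1}(x_1-t)$. If $\theta r\ge1$, Fatou's lemma gives
\[
\liminf_{t\to\tau}\int_{Q'}\Big|\frac{\partial_1u_t-\partial_1u_\tau}{t-\tau}\Big|^r\ge\beta^r\int_{Q'}|x_1-\tau|^{-\theta r}=\infty .
\]
Also, $(u_t-u_\tau)/(t-\tau)$ converges pointwise in $Q'$ to $|x_1-\tau|^{\beta-1}(x_1-\tau)$, which is not in $C^{0,\lambda}$ for $\lambda>\beta$. This proves \eqref{eq:blow}.

The curve $t\mapsto f_t$ is Lipschitz in $C(\overline\Omega)$, so the solution map is not locally Lipschitz. If it had a Newton derivative $G_S$, Lemma \ref{lem:newton} would give
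\[
\|u_\tau-u_{t_i}\|_X\le\big(1+C\|G_S(f_\tau)\|\big)\,|\tau-t_i| ,
\]
contrary to \eqref{eq:blow}.

(ii) Fix $f\in\F$. By homogeneity, $u(tf)=t^\beta u(f)$ for $t\ge0$. Suppose that $G_S$ is a Newton derivative near $0$. For small $\varepsilon>0$, apply Lemma \ref{lem:newton} to $f_t=tf$ on $[\varepsilon/2,\varepsilon]$. Dividing by $|\tau-t_i|$ and passing to the limit, we obtain $\tau\in[\varepsilon/2,\varepsilon]$ with $\|\beta\tau^{-\theta}u(f)-G_S(\tau f)f\|_X\le1$. Therefore
\[
\tau^{-1}\|u(\tau f)-u(0)-G_S(\tau f)\tau f\|_X\ge\theta\,\tau^{-\theta}\|u(f)\|_X-1 .
\]
The right-hand side tends to infinity as $\varepsilon\to0$. This contradicts the Newton property at $0$.
\end{proof}

The perturbations in (i) are smooth, so measuring them in any $C^k$ norm does not help. On an annulus one can even take $f_0\equiv1$. There the radial solution satisfies $|u'|^{p-2}u'=(\rho^2-|x|^2)/(2|x|)$ for some $\rho$ between the two radii. Near the circle $|x|=\rho$ it has the form $c-|\psi|^{p'}/p'$, with $\psi$ smooth and $\nabla\psi\ne0$, and the proof applies with $\psi$ in place of $x_1$.

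Both counterexamples also persist if the slope penalty of \cite{AR} is added to \eqref{eq:state}. Indeed, that penalty is monotone and vanishes on functions that are small in $C^1(\overline\Omega)$, and by homogeneity all the states above can be made that small.

\begin{corollary}\label{cor:sharp}
Let $p>2$, let $\Omega\subset\R^2$ be a smooth bounded domain, and let $1\le r<\infty$. For the map $\F\ni f\mapsto u(f)\in W_0^{1,r}(\Omega)$, each of continuous Fr\'echet differentiability, Newton differentiability and local Lipschitz continuity is equivalent to $r<(p-1)/(p-2)$. In particular, these properties hold in $H_0^1(\Omega)$ if and only if $p<3$, and in $W_0^{1,p}(\Omega)$ if and only if $p<(3+\sqrt5)/2$.
\end{corollary}

\begin{proof}
Combine Theorems \ref{thm:C1} and \ref{thm:lower}. The inequality $2<r_p$ means $p<3$, and $p<r_p$ means $p^2-3p+1<0$.
\end{proof}

\section{Conclusion and future research}

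For the planar $p$-Laplacian with $p>2$ and strictly positive continuous sources, Corollary \ref{cor:sharp} determines all spaces $W_0^{1,r}(\Omega)$ in which the conclusion of \cite[Theorem 1]{AR} holds. No assumption on the critical set of the state is needed. In the H\"older scale the threshold is $1/(p-1)$, and we have not decided the endpoint.

Two further questions remain open here. The first is whether Theorem \ref{thm:C1} has an analogue in higher dimensions, since (R1), Theorem \ref{thm:convex} and Lemma \ref{lem:pointwise} all rely on planar arguments. The second is whether Newton differentiability persists when the $p$-Laplacian is combined with an active slope penalty as in \cite{AR}. Our counterexamples cover that equation, but our positive result does not.

\end{document}
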